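# The Price of Snapping: Exact Limits on Safe Estimation of Zipfian Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Jacobs et al. (2025) showed that Sort and Snap learns a Zipfian distribution with known exponent $s$ and unknown order on $k=\lfloor n^\beta\rfloor$ symbols with exponentially small $L_1$ risk, provided $\beta<1/(2+\max(1,s))$. We ask what such accuracy must cost when the model is wrong. The cost is the largest ratio, over all distributions on the alphabet, of an estimator's risk to that of the empirical proportions. We determine the smallest possible cost up to a factor $1+o(1)$. Within the exponential regime it has a transition at $\beta=1/4$. Above this line, a parameter-free guard keeps the accuracy of Sort and Snap and, on every distribution, is at least as accurate as the empirical proportions with overwhelming probability. Below it, every estimator with that accuracy is polynomially worse than the empirical proportions on some other Zipfian law. For $s>2$ and larger alphabets, the improvement given by Truncated Sort and Snap costs a factor of order $\sqrt{\log n}$.

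## 1 INTRODUCTION

Frequencies of words, names and addresses are often modeled as $s$-Zipfian: the $j$th most likely of $k$ symbols has probability proportional to $j^{-s}$. Jacobs et al. (2025) studied how to learn such a law from $n$ samples when $s$ is known, the order of the symbols is not, and $k=\lfloor n^\beta\rfloor$. Their Sort and Snap estimator (SS) gives the $j$th Zipfian probability to the symbol with the $j$th largest count. Write $B(s)=2+\max(1,s)$. For $\beta<1/B(s)$, the $L_1$ risk of SS is exponentially small in a power of $n$, while that of the Empirical Proportion Estimator (EPE) decays polynomially. For $s>2$ and larger $\beta$, a truncated version (TSS) still beats the EPE by a polynomial factor.

These guarantees need the model to hold exactly. SS always returns a Zipfian vector, so on other data it is not even consistent. One would like an estimator that matches SS when the model holds and matches the EPE when it fails. On a fixed alphabet, the theory of superefficiency rules this out. We show that it becomes possible when the alphabet grows fast enough, and we compute the unavoidable loss when it does not.

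**Prior Work** Accuracy at a point is classically paid for nearby (Le Cam, 1953). Bickel (1983) studied the best compromise for a normal mean. The constrained risk inequality of Brown and Low (1996) is the standard lower bound, and our change of measure follows its idea. James and Stein (1961) showed that in higher dimensions a gain at a point can be free under squared error. Cai and Low (2005) studied superefficiency in nonparametric models.

Our upper bounds test the model before using it, so they are related to identity testing. Paninski (2008) used alternatives with random signs, whose Gaussian likelihood ratio is the log cosh statistic (Ingster and Suslina, 2003). Diakonikolas et al. (2018) analyzed the empirical $L_1$ test at high confidence. Gupta and Price (2022) found sharp constants for uniformity testing, leaving open the case where the distance tested is comparable to the EPE's error. That is the scale of our transition.

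Closest is Zhang (2026), who determines the complexity of identity testing up to constant factors for every reference and confidence level. His lower bound combines a deterministic tilt with a random perturbation, and both appear below. In identity testing the order of the symbols is known. We must handle an order fitted to the same sample, and we need exact constants to separate a cost of $1+o(1)$ from a bounded one.

**Our Contributions** First, we introduce Guarded Sort and Snap. For well separated probability values with growing effective dimension, it is almost never worse than the EPE, whatever the true distribution (Theorem 4.1).

Second, we find the asymptotically exact cost of a prescribed gain over the EPE. We do this for well separated values that are all small (Theorem 4.2) and for Zipfian laws with $s>1$ (Theorem 4.3). Together these cover both regimes in which Jacobs et al. improve on the EPE, and they reveal the boundary $\beta=1/4$ (Corollary 4.4).

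Third, we consider a wrong or unknown exponent. A diverging cost is already incurred on a Zipfian law with a slightly different exponent (Theorem 4.5). For $s<2$ in the exponential regime, the rate $n^{-1/2}$ is attainable at no cost and without knowing $s$ (Theorem 4.6).

## 2 NOTATION AND DEFINITIONS

We observe $n$ independent samples from $q$ in the simplex $\mathcal S_k$. The counts are $X_1,\dots,X_k$ and the EPE is $\bar p=X/n$. All norms without a subscript are $L_1$, and $R(q)=\mathbb E_q\|\bar p-q\|$. Let $Z$ be standard normal and $\mu=\mathbb E|Z|=\sqrt{2/\pi}$. Limits are as $n\to\infty$, and $a\sim b$ means $a/b\to1$.

A *template* is a distribution $p_1\ge\dots\ge p_k>0$, which may depend on $n$. The model $\mathcal P$ is the set of its rearrangements. Put $R=R(p)$, $\sigma_j=\sqrt{p_j/n}$ and $d(q)=\min_{p'\in\mathcal P}\|q-p'\|$.

**Definition.** An estimator $\tilde p$ has *gain* $r$ if $\mathbb E_q\|\tilde p-q\|\le e^{-r}R$ for all $q\in\mathcal P$. The *price* $\rho(r)$ is the infimum of all $\rho$ for which some estimator with gain $r$ satisfies
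$$\mathbb E_q\|\tilde p-q\|\le\rho\,R(q)\quad\text{for every }q\in\mathcal S_k .$$

Two numbers describe a template. The first is $K=\sum_j\sqrt{p_j}$, whose square acts as a dimension. The second is the separation $S$, the smallest distance between distinct elements of $\{0,\sqrt{np_1},\dots,\sqrt{np_k}\}$. Templates are *regular* if
$$S^2/\log n\to\infty,\qquad K\to\infty,\qquad \limsup p_1<1 .$$
Ties among the $p_j$ are allowed.

The *Zipfian template* is $p_j=j^{-s}/H$, with $H=\sum_{j\le k}j^{-s}$ and $k=\lfloor n^\beta\rfloor$ for fixed $s,\beta>0$. Its smallest gap is the last one, so
$$S^2\sim\frac{s^2n}{4Hk^{s+2}},\qquad\text{and for }s<2,\qquad K^2\sim\frac{4k^{2-s}}{(2-s)^2H},\quad \frac SK\sim\frac{s(2-s)}4\,\frac{\sqrt n}{k^2}.\tag{1}$$
It is regular when $s\le2$ and $\beta<1/B(s)$. For $s>1$ it converges to $p^\infty_j=j^{-s}/\zeta(s)$, and we set
$$v_s=\sup_{A\subseteq\mathbb N}p^\infty(A)(1-p^\infty(A)),\qquad A_s=\sum_j\sqrt{p_j^\infty(1-p_j^\infty)} .$$
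For $s\le1$ we set $v_s=1/4$.

## 3 GUARDED SORT AND SNAP ESTIMATORS

Let $\hat\pi(j)$ be the symbol with the $j$th largest count, with ties broken arbitrarily. SS is defined by $\hat p(\hat\pi(j))=p_j$. TSS does this for $j\le T$ and keeps the EPE elsewhere.

If $q_i>q_j$, Chernoff's bound gives $\mathbb P_q(X_j\ge X_i)\le(1-(\sqrt{q_i}-\sqrt{q_j})^2)^n$. Hence
$$\mathbb P_q(\hat p\ne q)\le k^2e^{-S^2}\qquad(q\in\mathcal P).\tag{2}$$
So SS has gain $(1-o(1))S^2$ in the exponential regime. The upper bound of Jacobs et al. corresponds to a gain just below $S^2/4$.

Let $G=\|\hat p-\bar p\|$. Sorted matching minimizes $L_1$ distance, so $G=d(\bar p)$. The ***Guarded Sort and Snap*** estimator (GSS) is
$$\tilde p=\begin{cases}\hat p& G\le K/\sqrt n,\\ \bar p&\text{otherwise.}\end{cases}$$

Exact constants require a wider family of guards. Fix $L\ge1$. We call $L$-Lipschitz functions $g_1,\dots,g_k$ *scores* if $g_i=g_j$ whenever $p_i=p_j$, and
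$$\mathbb E\,g_j(x+\sigma_jZ)\ge|x|\quad\text{for all }x\in\mathbb R.\tag{3}$$
Their *certificate* is $U=\sum_jg_j(\bar p(\hat\pi(j))-p_j)$. The *guard with threshold $D$* returns $\hat p$ if $U\le D$ and $\bar p$ otherwise.

The function $|x|$ is a score. Next, $m(\theta)=\mathbb E|\theta+Z|$ is even and convex, so its tangent at $\alpha>0$ shows that
$$g_j^\alpha(x)=\alpha\sigma_j+\frac{|x|-m(\alpha)\sigma_j}{m'(\alpha)}\tag{4}$$
are scores. Since $m(1/2)<1<m(3/4)$, there is $\alpha_*\in(1/2,3/4)$ with $m(\alpha_*)=1$. GSS is the guard with scores $g_j^{\alpha_*}$ and threshold $\alpha_*K/\sqrt n$.

## 4 ERROR BOUNDS

Section 5 explains the ideas behind the following results, and the appendices prove them in full.

**Theorem 4.1 (GSS Is Safe).** *There is an absolute constant $c>0$ such that, for regular templates and all large $n$, GSS satisfies*
$$\mathbb E_q\|\tilde p-q\|\le\mathbb E_q\|\hat p-q\|+e^{-K^2/50}R\qquad(q\in\mathcal P).$$
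*Moreover, for every $q\in\mathcal S_k$, the excess loss $\Delta=\|\tilde p-q\|-\|\bar p-q\|$ satisfies*
$$\mathbb P_q(\Delta>0)\le e^{-cK^2},\qquad \mathbb E_q\Delta_+\le e^{-cK^2}R(q).$$

For Zipfian templates with $1/4<\beta<1/B(s)$, equation (1) gives $S=o(K)$. The minimax risk on $\mathcal P$ is at least $e^{-O(S^2)}$ (Jacobs et al., 2025, Theorem 4.2). The guard therefore raises the maximal risk of SS on the model by at most a factor $1+o(1)$.

**Exact Prices** Define
$$\ell_a(y)=\log\cosh(ay)-a^2/2,\qquad\kappa(a)=\mathbb E\,\ell_a(a+Z),$$
$$\Psi(r)=\max\Big\{\sum_j\sqrt{p_j}\,a_j:\ a_j\ge0,\ \sum_j\kappa(a_j)\le r\Big\}.$$
Here $\kappa(a)$ is the Kullback–Leibler divergence of $\frac12N(a,1)+\frac12N(-a,1)$ from $N(0,1)$.

**Theorem 4.2 (Templates With Small Probabilities).** *Suppose the templates are regular, $p_1\to0$, $r\to\infty$ and $\limsup r/S^2<1$. Then*
$$\rho(r)\sim\max\Big\{1,\frac{\Psi(r)}{\mu K}\Big\}.$$
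*The upper bound holds without the assumption $p_1\to0$.*

This covers Zipfian templates with $s\le1$ and $\beta<1/3$.

**Theorem 4.3 (Zipfian Templates With $s>1$).** *Let $s>1$ and $r\to\infty$. Suppose that either*

1. *$\beta<1/(s+2)$ and $\limsup r/S^2<1$, or*
2. *$s>2$, $\beta\ge1/(s+2)$ and $\limsup r/\log n<\frac{s-2}{2s+4}$.*

*Then*
$$\rho(r)\sim\max\Big\{1,\frac{\sqrt{8v_sr/n}}{R}\Big\}.$$

The limit in case 2 is the gain corresponding to the TSS rate $n^{-s/(s+2)}$. The constant $v_s$ plays the role of the balance coefficient in the refined Pinsker inequality of Ordentlich and Weinberger (2005).

**Corollary 4.4 (Zipfian Phase Diagram).** *Fix $0<\eta<1$. Let $r=\eta S^2$ if $\beta<1/B(s)$, and let $r=\eta\frac{s-2}{2s+4}\log n$ if $s>2$ and $\beta\ge1/B(s)$. Then the price is as follows.*

| Exponent | Alphabet | $\rho(r)\sim$ |
|---|---|---|
| $s<2$ | $\frac14\le\beta<\frac1{B(s)}$ | $1$ |
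| $s<2$ | $\beta<\frac14$ | $\frac{s(2-s)}2\sqrt{\pi\eta v_s}\;n^{1/2-2\beta}$ |
| $s=2$ | $\beta<\frac14$ | $2\sqrt{\pi\eta v_2}\;n^{1/2-2\beta}/(\beta\log n)$ |
| $s>2$ | $\beta<\frac1{s+2}$ | $\frac s{A_s}\sqrt{\pi\eta v_s/\zeta(s)}\;n^{(1-\beta(s+2))/2}$ |
| $s>2$ | $\beta\ge\frac1{s+2}$ | $\frac1{A_s}\sqrt{2\pi\eta v_s\frac{s-2}{s+2}\log n}$ |

**Wrong And Unknown Exponents** When the price diverges, a bad distribution can be found inside the Zipfian family.

**Theorem 4.5 (A Nearby Zipfian Law).** *Take a Zipfian template, and suppose $r\to\infty$, $r\ge K^2$ and $r\log^2n=o(n)$. There are $c_s>0$ and Zipfian laws $q$ with exponents tending to $s$ such that, for large $n$, every estimator with gain $r$ satisfies*
$$\mathbb E_q\|\tilde p-q\|\ge c_s\frac{\sqrt r}K\,R(q).$$

Jacobs et al. ask whether SS with an estimated exponent can still beat the EPE. In the following range it can, and it can do so safely.

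**Theorem 4.6 (Unknown Exponent).** *Let $I\subset(0,2)$ be a compact interval and $0<\beta<1/B(\max I)$. One estimator has risk $O(n^{-1/2})$ uniformly over Zipfian laws with exponent in $I$, in any order. For some $c>0$ and all large $n$, its risk at every $q\in\mathcal S_k$ is at most $(1+e^{-n^c})R(q)$.*

## 5 PROOF SKETCHES

### 5.1 Why The Boundary Is One Quarter

An estimator with gain $r$ leaves a small neighborhood of $p$ with probability about $e^{-r}$ at most. It must therefore stay near $p$ under alternatives whose log likelihood ratio is below $r$. Such alternatives exist at distance of order $\sqrt{r/n}$, while the EPE's error is of order $K/\sqrt n$. So the price is governed by $\sqrt r/K$, and SS has $r\approx S^2$.

If the $p_j$ are distinct, the $k$ numbers $\sqrt{np_j}$ are $S$-separated. Their sum $\sqrt nK$ is then at least $Sk^2/2$, so $S/K\le2\sqrt n/k^2$. This explains why the boundary $k=n^{1/4}$ does not depend on $s$.

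### 5.2 Sorting And Testing With One Sample

Sorting makes the data look closer to the template than they are, and splitting the sample would waste part of the gain. We instead let each symbol choose whichever template value is worst for us, dropping the constraint that the choices form a permutation. Separation leaves each symbol at most one competitive value. Condition (3) then makes $U$ an approximate upper confidence bound on the loss of SS, under every $q$.

### 5.3 Matching The Constants

The hardest alternatives in Theorem 4.2 move $p_j$ by $\pm a_j\sigma_j$ with random signs, where $a$ attains $\Psi(r)$. After rescaling, their log likelihood ratio is essentially a certificate. The same statistic thus yields both bounds.

## 6 DISCUSSION AND OPEN PROBLEMS

Small alphabets give SS its largest gain, and they are also where no estimator can deliver that gain safely. For $1/4<\beta<1/B(s)$, a single comparison removes essentially all the risk of a wrong model. Our results are asymptotic, and we have not studied finite-sample behavior.

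Two questions remain. *What is the exact price at $r\asymp K^2$ when a template has both heavy atoms and a diffuse part of constant mass?* Conservation of mass then couples the two kinds of alternative. *Does a version of Theorem 4.1 hold without separation?*

## A BASIC ESTIMATES

### A.1 Guide

This appendix collects tools. Appendix B proves the upper bounds, Appendix C the lower bounds, and Appendix D the remaining Zipfian statements. Inequalities are claimed for large $n$. The small parameters $\alpha,\delta$ are fixed first and sent to zero last. The constant in $O(\alpha)$ does not depend on $\alpha$, while other constants may.

### A.2 The Empirical Proportions

We use three published inequalities. If $F$ is $L$-Lipschitz for the $L_1$ norm, McDiarmid (1989) gives
$$\mathbb P_q\big(F(\bar p)-\mathbb E_qF(\bar p)\ge x\big)\le e^{-nx^2/(2L^2)}.\tag{5}$$

If $\xi$ is a centered binomial proportion with success probability $w$ and $f$ is 1-Lipschitz, Goldstein (2010) gives $|\mathbb Ef(\xi)-\mathbb Ef(\sqrt{w(1-w)/n}\,Z)|\le1/n$. Consequently
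$$|\mathbb Ef(\xi)-\mathbb Ef(\sqrt{w/n}\,Z)|\le1/n+w/\sqrt n.\tag{6}$$

For $J\subseteq[k]$ let $G_J=\sum_{j\in J}|\bar p(j)-p_j|$. Let $V_J$ be the largest variance under $p$ of a $[-1,1]$-valued function supported on $J$. Bousquet (2002) gives
$$\mathbb P_p\Big(G_J\ge\mathbb E_pG_J+\sqrt{2x(V_J+4R)/n}+x/n\Big)\le e^{-x}.\tag{7}$$
We have $V_J\le p(J)$. By convexity of the variance, also $V_J\le4\max_Ap(A)(1-p(A))$.

Since $np_j\ge S^2$, we have $K^2\le k\le n/S^2$ and $k/n\le K/(S\sqrt n)$. Also $|\sqrt{w/n}-\sigma_j|\le|w-p_j|/S$. Summing (6), for regular templates and uniformly in $q$,
$$R\sim\mu K/\sqrt n\to0,\qquad|R(q)-R|\le d(q)/S+o(R).\tag{8}$$

For Zipfian templates with $s>2$, the central limit theorem and dominated convergence give $\sqrt nR\to\mu A_s$. They also give $R(q)\sim R$ if $q_j/p_j\to1$ uniformly in $j$. Fatou's lemma gives
$$d(q)\to0\ \Longrightarrow\ R(q)\ge(1-o(1))R.\tag{9}$$

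Finally, let $q\in\mathcal P$ and let $E$ be an event of probability at most $e^{-x}$, with $x\ge1$. Split $\|\bar p-q\|$ at $R+\sqrt{2x/n}$ and integrate (5). Since $R\gtrsim n^{-1/2}$ in both settings above,
$$\mathbb E_q\big[\|\bar p-q\|\,\mathbb I(E)\big]\le C\sqrt x\,e^{-x}R.\tag{10}$$
Thus rejections of probability $O(e^{-(1+\alpha)r})$ add only $o(e^{-r}R)$ to the risk on the model. By (2), so do sorting errors when $\limsup r/S^2<1$ and $S^2/\log n\to\infty$.

### A.3 The Function $\kappa$

Let $W=\tanh(a^2+aZ)$. Then
$$\mathbb E[W(1-W)]=e^{-a^2/2}\,\mathbb E\frac{\tanh(aZ)}{\cosh(aZ)}=0 .$$
Differentiation and Gaussian integration by parts now give $\kappa'(a)=2a\mathbb EW-a\mathbb EW^2=a\mathbb EW$. For $a>0$, the factor $\mathbb EW=\mathbb EW^2$ is continuous, lies in $(0,1)$, and tends to $1$ as $a\to\infty$. So for each $\alpha>0$ there is $L_\alpha$ with
$$a\le L_\alpha\kappa'(a),\qquad a^2\le L_\alpha\kappa(a)\qquad(a\ge\alpha).\tag{11}$$

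The map $\theta\mapsto\mathbb E\ell_a(\theta+Z)$ is even and convex, with slope $a\mathbb EW$ at $\theta=a$. Therefore
$$\mathbb E\,\ell_a(\theta+Z)\ge\kappa(a)+\kappa'(a)(|\theta|-a).\tag{12}$$
By Gibbs' inequality the left side is at most $\kappa(|\theta|)$. Hence $\kappa$ is convex, and $\kappa(a)\le a\kappa'(a)$.

We have $a^2/2-\log2\le\kappa(a)\le a^2/2$, the lower bound by Jensen's inequality. The choice $a_j=\sqrt{2rp_j}$ and Cauchy–Schwarz give
$$\sqrt{2r}\le\Psi(r)\le\min\big\{\sqrt{2r}+2K,\ \alpha K+\sqrt{L_\alpha r}\big\}.\tag{13}$$

By convexity, $\Psi(r)$ has a maximizer $a$ that is constant on ties of $p$. The Lagrange conditions give $t>0$ with
$$\kappa'(a_j)=t\sqrt{p_j},\qquad\sum_j\kappa(a_j)=r.\tag{14}$$
Splitting the sum below at $a_j=\alpha$ shows that
$$r\le\sum_ja_j\kappa'(a_j)=t\Psi(r)\le\alpha tK+L_\alpha r .$$
If $r\gtrsim K^2$, a small $\alpha$ and (13) therefore yield
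$$t\asymp\Psi(r)\asymp\sqrt r.\tag{15}$$

## B PERFORMANCE OF GUARDED ESTIMATORS

### B.1 Validity Of The Certificate

**Lemma B.1.** *Take regular templates, $L$-Lipschitz scores and $0<\delta<1$. For large $n$ and every $q$,*
$$\mathbb P_q\big((1-\delta)\|\hat p-q\|>U+\delta(R+d(q))\big)\le e^{-\delta^2nR^2/(8L^2)}.$$

*Proof.* Put $\xi_i=\bar p(i)-q_i$ and $\tau_i=\sqrt{q_i/n}$. Define
$$F_{ij}(x)=g_j(q_i-p_j+x)-(1-\delta)|q_i-p_j|,\qquad\phi_i=\min_jF_{ij}.$$
Whatever the sorted order is,
$$U-(1-\delta)\|\hat p-q\|\ge\sum_i\phi_i(\xi_i).$$
The right side is an $L$-Lipschitz function of $\bar p$. By (5), it suffices to show that its mean is at least $-o(R+d(q))$, uniformly in $q$.

Fix $i$ and let $e_j=|\sqrt{nq_i}-\sqrt{np_j}|$, so that $|q_i-p_j|=e_j(\tau_i+\sigma_j)$. Condition (3) and the Lipschitz property give
$$g_j(x)\ge|x|-L\sigma_j.\tag{16}$$
It follows that $F_{ij}(x)\ge\delta e_j\tau_i-|x|$ whenever $e_j\ge L/\delta$. If this holds for all $j$, then $\mathbb E\phi_i(\xi_i)\ge(L-1)\tau_i\ge0$.

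Otherwise fix $j$ with $e_j<L/\delta$. Then $|\tau_i-\sigma_j|\le L/(\delta n)$ and $\sigma_j\le2\tau_i$. Every $j'$ with $p_{j'}\ne p_j$ has $e_{j'}\ge S/2$. Hence
$$\phi_i(x)\ge\psi(x):=\min\{F_{ij}(x),\ \delta S\sigma_j/4-|x|\}.$$

If $F_{ij}(0)\ge L\sigma_j$, then $\psi(0)\ge L\sigma_j$, and so $\mathbb E\psi(\sigma_jZ)\ge0$. If not, then $F_{ij}(x)\le L\sigma_j+L|x|$, and
$$\psi(\sigma_jZ)\ge F_{ij}(\sigma_jZ)-\sigma_j\big((L+1)|Z|+L-\delta S/4\big)_+ .$$
The first term has nonnegative mean by (3). In both cases $\mathbb E\psi(\sigma_jZ)\ge-C\sigma_j/S$.

Applying (6) to $\psi$ gives
$$\mathbb E\phi_i(\xi_i)\ge-C\big(\tau_i/S+1/n+q_i/\sqrt n\big).$$
Sum over $i$, using $\sum_i\tau_i\le K/\sqrt n+d(q)/S$ and $k/n+n^{-1/2}=o(R)$. □

### B.2 From Certificates To Risk

The next lemma handles distributions far from the model. These include distributions near a point mass, where $R(q)$ is arbitrarily small.

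**Lemma B.2.** *Suppose $\limsup p_1<1$, $\tau\to0$ and $n\tau^2\to\infty$. For large $n$, every $q$ with $d(q)\ge2\tau+R(q)$ satisfies*
$$\mathbb P_q(G\le\tau)\le e^{-n\tau^2/2},\qquad\tau\,\mathbb P_q(G\le\tau)\le e^{-n\tau^2/3}R(q).$$

*Proof.* If $G\le\tau$, then $\|\bar p-q\|\ge R(q)+\tau$. The first claim follows from (5).

Fix $\gamma>0$ with $p_1\le1-2\gamma$. Let $u=1-\max_iq_i$ and $u_0=(2e)^{-2/\gamma}$. If $u>u_0$, adding symbols one at a time produces a set $A$ with $q(A)\in[u_0/2,1-u_0/2]$. Goldstein's bound gives $R(q)\ge\mathbb E_q|\bar p(A)-q(A)|\gtrsim n^{-1/2}$. The second claim then follows from the first.

Suppose $u\le u_0$. The event $G\le\tau$ requires at least $\gamma n$ samples outside the mode of $q$. This has probability at most $2^nu^{\gamma n}\le ue^{-n}$. The variance of the mode's proportion gives $R(q)\ge u(1-u)/n$, and the second claim follows again. □

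**Lemma B.3.** *Take regular templates and a guard with $L$-Lipschitz scores and threshold $D$, where $R/2\le D=O(R+S/\sqrt n)$. Uniformly in $q$, its risk is at most*
$$(1+o(1))\max\{1,D/R\}\,R(q).$$
*If $\limsup D/R<1$, its excess loss satisfies both bounds of Theorem 4.1, with $c$ depending only on $L$ and $\limsup D/R$.*

*Proof.* By (16) and (8), acceptance implies $G\le D+LK/\sqrt n\le\tau:=(1+3L)D$. Hence $\Delta\le\tau\,\mathbb I(G\le\tau)$. We have $\tau\to0$ because $S^2/n\le1/k$. Lemma B.2 therefore settles all $q$ with $d(q)\ge2\tau+R(q)$.

For the remaining $q$, (8) gives $d(q)=O(D)$. Since $D/S=o(R)$, it also gives $R(q)\sim R$. By Lemma B.1 and (5), the following two statements hold outside an event of probability $e^{-cK^2}$:

- acceptance implies $\|\hat p-q\|\le(1+C\delta)D$, with $C$ depending only on $L$;
- $\|\bar p-q\|\ge(1-\delta)R$.

When both hold, $\Delta\le((1+C\delta)D-(1-\delta)R)_+$. Otherwise $\Delta\le\tau$. Letting $\delta\to0$ proves the first assertion. If $\limsup D/R<1$, a fixed small $\delta$ makes the positive part vanish, which proves the second. □

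*Proof of Theorem 4.1.* For GSS, $D/R\to\alpha_*/\mu\in(1/2,1)$, so Lemma B.3 applies. For $q\in\mathcal P$ we have $G\le\|\bar p-q\|$. By (5), rejection has probability at most $\exp(-(1-\mu-o(1))^2K^2/2)$. Since $(1-\mu)^2/2>1/50$, (10) completes the proof. □

### B.3 Upper Bound In Theorem 4.2

By passing to subsequences, we may assume that $r=o(K^2)$ or $r\gtrsim K^2$. In the first case GSS has gain $r$, so $\rho(r)\le1+o(1)$.

Assume $r\gtrsim K^2$, and take $a,t$ from (14). Put $b_j=\max(a_j,\alpha)$ and $\omega_j=\kappa'(a_j)/\kappa'(b_j)\in(0,1]$. By (11) and (12),
$$g_j(x)=\sigma_j\Big[b_j+\frac{\ell_{b_j}(x/\sigma_j)-\kappa(b_j)}{\kappa'(b_j)}\Big]$$
are $L_\alpha$-Lipschitz scores.

To bound the risk on the model, relabel so that $q=p$. Let $Y_j=(\bar p(j)-p_j)/\sigma_j$ and $\Lambda=\sum_j\omega_j\ell_{b_j}(Y_j)$. On the event $\hat p=p$,
$$\sqrt n\,U=\sum_j\sqrt{p_j}\,b_j+\frac{\Lambda-\sum_j\omega_j\kappa(b_j)}t\le\Psi(r)+2\alpha K+\frac{\Lambda-r}t .\tag{17}$$
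The inequality uses $\kappa(a_j)\le\alpha t\sqrt{p_j}$ for $a_j<\alpha$.

We claim that $\mathbb E_pe^\Lambda\le e^{o(r)}$. Let the $\theta_j$ be independent, equal to $\pm b_j$ with probability $\omega_j/2$ each and to $0$ otherwise. The inequality $x^\omega\le1-\omega+\omega x$ gives
$$e^\Lambda\le\mathbb E_\theta\exp\sum_j(\theta_jY_j-\theta_j^2/2).$$
Set $u_j=\theta_j/\sqrt{np_j}$. Then $|u_j|\le\bar u:=\max(\alpha/S,L_\alpha t/\sqrt n)$, and $\bar u\to0$ because $t^2\asymp r\le n/k$. The multinomial moment generating function and $1+x\le e^x$ give
$$\mathbb E_p\exp\sum_j\theta_jY_j\le\exp\sum_jnp_j(e^{u_j}-1-u_j)\le\exp\sum_j\theta_j^2(1/2+\bar u).$$
Therefore
$$\log\mathbb E_pe^\Lambda\le\sum_j\log\big(1-\omega_j+\omega_je^{\bar ub_j^2}\big)\le\bar u\sum_{a_j\ge\alpha}a_j^2+2\bar u\alpha^2\sum_{a_j<\alpha}\omega_j .$$
The last two sums are at most $L_\alpha r$ and $tK/\kappa'(\alpha)=O(r)$. This proves the claim.

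By Markov's inequality, $\mathbb P_p(\Lambda>(1+2\alpha)r)\le e^{-(1+\alpha)r}$. Choose
$$D=\max\big\{R,\ (\Psi(r)+2\alpha K+2\alpha r/t)/\sqrt n\big\}.$$
By (17), (10) and (2), this guard has gain $r$. By (15), the second entry of the maximum is $(1+O(\alpha))\Psi(r)/\sqrt n$. Apply Lemma B.3 and let $\alpha\to0$. □

### B.4 Upper Bound In Theorem 4.3

Write $D_0=\sqrt{8v_sr/n}$, which tends to zero.

**Case $1<s\le2$.** The templates are regular, and as in Section B.3 we may assume $r\gtrsim K^2$. Let $T\to\infty$ so slowly that $\sum_{j\le T}\sqrt{p_j}=o(K)$. Use the score $|x|$ on $J=[T]$ and the scores (4) on $J^c$.

Relabel so that $q=p$. On the event $\hat p=p$, the bound $m(\alpha)\ge\mu$ gives
$$U\le G_J+\frac{\alpha K}{\sqrt n}+\frac{G_{J^c}-(1-o(1))R}{m'(\alpha)}.$$
For the head, $\mathbb EG_J=o(R)$ and $V_J\le4v_s+o(1)$. For the tail, $\mathbb EG_{J^c}\le R$ and $V_{J^c}\to0$. Apply (7) to both with $x=(1+\alpha)r$. Except with probability $2e^{-x}$, the right side above is at most $(1+C\alpha)D_0$, with $C$ independent of $\alpha$.

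The guard with threshold $\max\{R,(1+C\alpha)D_0\}$ therefore has gain $r$. Apply Lemma B.3 and let $\alpha\to0$.

**Case $s>2$.** Now $R\asymp n^{-1/2}=o(D_0)$. We first choose a pilot estimator with risk $o(e^{-r}R)$ on $\mathcal P$. In case 1 of the theorem, SS works by (2).

In case 2, use TSS with $T=\lfloor n^{1/(s+2)}/\log n\rfloor$. By the Chernoff bound preceding (2), the top $T$ ranks are all correct except with probability $k^2\exp(-c\log^{s+2}n)$. The risk is thus at most $\sum_{j>T}\sigma_j+o(1/n)\le n^{-s/(s+2)+o(1)}$, the rate found by Jacobs et al.

Return the pilot if $G\le\tau:=(1+2\alpha)D_0$, and $\bar p$ otherwise. By (7) with $J=[k]$, rejection has probability at most $e^{-(1+\alpha)r}$ on the model. By (10), the estimator has gain $r$.

Either pilot is within $G$ of $\bar p$, so $\Delta\le\tau\,\mathbb I(G\le\tau)$. Lemma B.2 handles $d(q)\ge2\tau+R(q)$. For any other $q$, either $R(q)\ge R$ or $d(q)\le2\tau+R\to0$. In both cases (9) gives $R(q)\ge(1-o(1))R$. The risk ratio is then at most $1+(1+o(1))\tau/R\sim\tau/R$. Let $\alpha\to0$. □

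## C LOWER BOUNDS

### C.1 General Bounds

**Lemma C.1.** *For any templates with $k\ge2$ and any gains, $\rho(r)\ge1-o(1)$.*

*Proof.* For $q=(w,1-w,0,\dots,0)$, Goldstein's bound gives $R(q)\le\mu/\sqrt n+2/n$. Any estimator satisfies $\|\tilde p-q\|\ge2|\hat w-w|$, where $\hat w=(\tilde p(1)+1-\tilde p(2))/2$. The local asymptotic minimax theorem at $w=1/2$ (Hájek, 1972) gives $\sup_w\mathbb E|\hat w-w|\ge(1-o(1))\mu/(2\sqrt n)$. □

**Lemma C.2.** *Let $r\to\infty$ and fix $\gamma>0$. Let $Q$ be a mixture of sample laws $\mathbb P_q$, each with $\|q-p\|\ge D$. Suppose that*
$$Q\big(\log(dQ/d\mathbb P_p)>(1-\gamma)r\big)\to0 .$$
*Then every estimator with gain $r$ has risk at least $(1-o(1))D-o(R)$ at one of these $q$.*

*Proof.* Let $E=\{\|\tilde p-p\|>R/r\}$. Markov's inequality gives $\mathbb P_p(E)\le re^{-r}$. Hence $Q(E)\le o(1)+re^{-\gamma r}\to0$. Outside $E$ the loss is at least $D-R/r$. □

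**Lemma C.3.** *Let $f$ have mean $0$ and variance $1$ under $p$. Let $r\to\infty$ and $\lambda=\sqrt{2(1-\alpha)r/n}$, and suppose $\lambda\|f\|_\infty\to0$. Define $q_j\propto p_je^{\lambda f(j)}$. Then $q_j/p_j\to1$ uniformly and $\|q-p\|=\lambda\mathbb E_p|f|+O(\lambda^2)$. Moreover, Lemma C.2 applies to $Q=\mathbb P_q$.*

*Proof.* Taylor expansion gives $\log\mathbb E_pe^{\lambda f}\sim\lambda^2/2$, $\mathbb E_qf\sim\lambda$ and
$$q_j/p_j=1+\lambda f(j)+O\big(\lambda^2(1+f(j)^2)\big).$$
This proves the first two claims. Under $q$, the log likelihood ratio of the sample has mean $(1-\alpha+o(1))r$ and variance $O(r)$. Apply Chebyshev's inequality with $\gamma=\alpha/2$. □

### C.2 Zipfian Lower Bounds

*Lower bound in Theorem 4.3.* Fix a finite set $A$ with $p^\infty(A)(1-p^\infty(A))\ge(1-\alpha)v_s$. Let $f$ be its indicator, standardized under $p$. Then $f$ is bounded and $\mathbb E_p|f|=2\sqrt{p(A)(1-p(A))}$.

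By Lemma C.3, the risk at the tilted $q$ is at least $(1-\alpha-o(1))\sqrt{8v_sr/n}-o(R)$. Also $R(q)\sim R$. For $s\le2$ this follows from (8), since $d(q)/S=O(n^{-1/2})$. For $s>2$ it was noted before (9). Let $\alpha\to0$ and combine with Lemma C.1. □

*Proof of Theorem 4.5.* Let $N\sim p$ be a random rank, and let $f$ be $\log N$ standardized. The following variables converge with all moments to nondegenerate limits:

- $\log N$, when $s>1$;
- $\log N/\log k$, when $s=1$ (the limit is uniform);
- $\log(k/N)$, when $s<1$ (the limit is exponential).

So $\mathbb E_pf^4=O(1)$, and Hölder's inequality gives $\mathbb E_p|f|\gtrsim1$. Also $\operatorname{Var}\log N\gtrsim1$, so $\|f\|_\infty=O(\log n)$.

Apply Lemma C.3 with $\alpha=1/2$. The tilted law $q$ is Zipfian with exponent $s-\lambda/\sqrt{\operatorname{Var}\log N}\to s$. Since $R\le K/\sqrt n\le\sqrt{r/n}$, the risk at $q$ is $\gtrsim\sqrt{r/n}$. On the other hand, $R(q)\le\sum_j\sqrt{q_j/n}\sim K/\sqrt n$. □

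### C.3 Lower Bound In Theorem 4.2

If $r=o(K^2)$, then $\Psi(r)=o(K)$ by (13), and Lemma C.1 suffices. So assume $r\gtrsim K^2$.

**The alternatives.** Take $a,t$ from (14). Put $\theta_j=(1-\alpha)a_j\mathbb I(a_j\ge\alpha)$ and $u_j=\theta_j/\sqrt{np_j}$. Convexity, (11) and (15) give
$$\sum_j\kappa(\theta_j)\le(1-\alpha)r,\qquad\sum_j\sqrt{p_j}\,\theta_j=(1-O(\alpha))\Psi(r),\qquad\sum_j(\theta_j+\theta_j^2)=O(r).$$
They also give $u_j\le\bar u:=L_\alpha t/\sqrt n\asymp\sqrt{r/n}\to0$.

For uniform signs $\varepsilon\in\{\pm1\}^k$, define
$$z=\sum_j\varepsilon_ju_jp_j,\qquad q^\varepsilon_j=\frac{p_j(1+\varepsilon_ju_j)}{1+z}.$$
Since $\mathbb Ez^2\le\bar u^2p_1$, the event $|z|\le\bar up_1^{1/4}$ has probability at least $1/2$. Condition on this event, and let $Q$ be the resulting mixture. As $p_1\to0$, every remaining sign vector has $z=o(\sqrt{r/n})$. Hence
$$\|q^\varepsilon-p\|=\sum_j\sigma_j\theta_j+O(|z|)=(1-O(\alpha))\Psi(r)/\sqrt n .$$
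By (8), $R(q^\varepsilon)\sim R$.

**The likelihood ratio.** Write $X_j=np_j+\sqrt{np_j}\,Y_j$. Expanding the logarithms gives
$$\log\frac{d\mathbb P_{q^\varepsilon}}{d\mathbb P_p}=\sum_jX_j\log(1+\varepsilon_ju_j)-n\log(1+z)\le\sum_j\Big[\varepsilon_j\theta_jY_j-\frac{\theta_j^2}2+\bar u(\theta_j|Y_j|+\theta_j^2)\Big]+nz^2 .$$
The terms $nz^2$ and $\bar u\sum_j\theta_j^2$ are uniformly $o(r)$. The conditional average over signs is at most twice the unconditional one, so
$$\log\frac{dQ}{d\mathbb P_p}\le\Gamma+o(r),\qquad\Gamma=\sum_j\big[\ell_{\theta_j}(Y_j)+\bar u\theta_j|Y_j|\big].$$

**Its size.** As a function of $\bar p$, $\Gamma$ is Lipschitz with constant $2n\bar u=O(\sqrt{nr})$. By (5), its fluctuations under each $q^\varepsilon$ are of order $\sqrt r$.

To find its mean, replace each $\bar p(j)$ by $p_j+\sigma_j(\varepsilon_j\theta_j+Z)$. By (6), this changes the mean by at most
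$$2n\bar u\Big(\frac kn+\frac1{\sqrt n}+\frac{\|q^\varepsilon-p\|}S+|z|\Big)=o(r).$$
Hence, uniformly in $\varepsilon$,
$$\mathbb E_{q^\varepsilon}\Gamma\le\sum_j\kappa(\theta_j)+\bar u\sum_j\theta_j(\theta_j+1)+o(r)\le(1-\alpha+o(1))r .$$
Lemma C.2 now applies with $\gamma=\alpha/2$. It gives $\rho(r)\ge(1-O(\alpha))\Psi(r)/(\mu K)$. Let $\alpha\to0$ and combine with Lemma C.1. □

## D REMAINING ZIPFIAN STATEMENTS

*Proof of Corollary 4.4.* In the last four rows $r/K^2\to\infty$. Theorems 4.2 and 4.3, together with (13), give $\rho(r)\sim\sqrt{8v_sr/n}/R$. Now substitute (1) and (8). For $s=2$ use $K\sim\log k/\sqrt{\zeta(2)}$, and for $s>2$ use $\sqrt nR\to\mu A_s$.

In the first row, (1) gives $r\le K^2/16$ for large $n$. The Gaussian maximizes entropy for a given variance, and $\log(1+x)\le x(6+x)/(6+4x)$ for $x\ge0$. These two facts give
$$2\kappa(a)\ge a^2-\log(1+a^2)\ge\frac{a^4}{2+4a^2/3}.$$
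For $a=1/3+w$ with $w\ge0$,
$$1.69a^4-w^2(2+4a^2/3)\ge0.25w-1.03w^2+1.36w^3\ge0 .$$
Thus $a\le1/3+1.3\sqrt{2\kappa(a)}$ for all $a\ge0$. By Cauchy–Schwarz,
$$\Psi(r)\le(1/3+1.3/\sqrt8)K<\mu K .$$
The upper bound of Theorem 4.2 and Lemma C.1 give $\rho(r)\to1$. □

*Proof of Theorem 4.6.* Let $p^s$ be the $s$-Zipfian template. Let $M(s)$ and $V(s)$ be the mean and variance of $\log N$ for $N\sim p^s$. On a grid of mesh $1/n$ in $I$, choose $\hat s$ to minimize
$$\Big|M(\hat s)-\sum_j\bar p(\hat\pi(j))\log j\Big| .$$
Run GSS with the template $p^{\hat s}$.

Uniformly on $I$, both $S$ and $K$ are at least a positive power of $n$, and $p_1\le4/5$. Every sequence of exponents in $I$ therefore gives regular templates, so Theorem 4.1 holds uniformly on $I$. The positive part of the excess loss is at most the sum of those of the $O(n)$ grid estimators. This proves the bound for arbitrary $q$.

For the risk on the model we use four facts:

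- $M'=-V$ and $\|\partial_sp^s\|\le\sqrt{V(s)}$, by differentiation.
- $V\le\log^2k$.
- $V\gtrsim1$, since monotonicity of $p^s$ gives $\mathbb P(N'\le N/2)\ge\mathbb P(N'<N)/3\ge(1-p_1)/6$ for an independent copy $N'$.
- If $|s'-s|\le\log^{-2}k$, then $p_j^{s'}/p_j^s\to1$ uniformly, so $V$ and $K$ change by factors $1+o(1)$.

Relabel so that $q=p^s$, and let $\xi=\sum_j\bar p(j)\log j-M(s)$. This has mean $0$ and variance $V(s)/n$. When the sorting is correct,
$$|M(\hat s)-M(s)|\le2|\xi|+O(V(s)/n).$$
By (2) and Chebyshev's inequality, there is an event $E$ of probability $1-o(n^{-1/2})$ on which the sorting is correct and $|\hat s-s|\le\log^{-2}k$. On $E$,
$$\|p^{\hat s}-p^s\|\lesssim|\xi|/\sqrt{V(s)}+(\log k)/n ,$$
and the right side has second moment $O(1/n)$. Acceptance on $E$ thus contributes $O(n^{-1/2})$ to the risk.

Rejection on $E$ requires $\|\bar p-q\|>0.85K/\sqrt n$ or $\|p^{\hat s}-p^s\|>0.1K/\sqrt n$. By (5) and Markov's inequality, this has probability $O(K^{-2})$. Since $\mathbb E_q\|\bar p-q\|^2\le K^2/n$, Cauchy–Schwarz bounds its contribution by $O(n^{-1/2})$ as well. □
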